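# Exact Expressiveness of Extended Bounded Response LTL without Past

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extended Bounded Response LTL ($\mathsf{LTL_{EBR}}$) is a safety fragment of Linear Temporal Logic designed for symbolic reactive synthesis. Cimatti, Geatti, Gigante, Montanari and Tonetta showed that its extension with past operators defines all safety properties of LTL, and they exhibited one such property that needs those operators.

We determine exactly which properties need them. A language is definable in $\mathsf{LTL_{EBR}}$ if and only if it is a safety language and, for some $d$, it is closed under inserting loops whose factors of length $d+1$ have all occurred earlier. We then show that definability is decidable. With the set of propositions as part of the input, the problem is coNEXPTIME-complete for LTL formulas, with or without past, and coNP-complete for deterministic safety automata. The first lower bound already holds for Safety-LTL and for formulas $\mathsf G\alpha$ with $\alpha$ pure past.

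## 1 Introduction

Linear Temporal Logic (LTL) and its extension with past operators (LTL+P) are standard languages for specifying reactive systems. Many specifications are *safety* properties, whose violations can be detected after finitely many steps. The safety properties of LTL are captured both by Safety-LTL and by the formulas $\mathsf G\alpha$ with $\alpha$ pure past [2].

Cimatti et al. [3] introduced the safety fragment $\mathsf{LTL_{EBR}}$, whose formulas compile directly into deterministic symbolic automata. They asked whether it is as expressive as Safety-LTL. In [4] they showed that this is so when past operators are added, which gives the logic $\mathsf{LTL_{EBR}{+}P}$. For the logic without past they gave the counterexample $\mathsf G(p_1\lor\mathsf Gp_2)$. To our knowledge, no characterization of $\mathsf{LTL_{EBR}}$ was known, nor any procedure for deciding whether a specification can be rewritten in it.

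In this paper we solve both problems. First, we prove that $\mathsf{LTL_{EBR}}$ defines exactly the safety languages that are *stable*: repeating behaviour that has already been observed, as seen through a window of some fixed length, never causes a violation (Theorem 1). The strict inclusion of [4] follows in a few lines. This also closes a gap in its original proof, which uses a canonical form that does not cover the whole logic.

Second, we prove that definability is coNEXPTIME-complete for formulas and coNP-complete for deterministic safety automata, with the propositions as part of the input (Theorem 2). In particular, it is coNEXPTIME-complete to decide whether the past layer can be eliminated from an $\mathsf{LTL_{EBR}{+}P}$ specification.

Effective characterizations are known for fragments of LTL that restrict the set of operators [9, 12] or their nesting depth [5, 14]. The restriction in $\mathsf{LTL_{EBR}}$ is of a different kind, but several of our tools come from this area. Reading a word as a path of windows is classical for locally testable languages [1]. Closure under loop insertion, without the requirement of earlier occurrence, underlies the characterization of dot-depth one half [10]. Inserting idempotents at locally determined positions is the technique of Straubing's delay theorem [13], which we use in the form given by Place and Zeitoun [11].

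Section 2 fixes the notation. Section 3 proves the characterization, and Section 4 settles the complexity of definability. Section 5 concludes.

## 2 Preliminaries

### 2.1 Words, safety languages and automata

Let $\Sigma$ be a finite nonempty set of propositions, and let $A=2^\Sigma$. Positions in words start at $0$, and $w[i,j)$ consists of the letters of $w$ at positions $i,\dots,j-1$. A *factor* is contiguous. A *subword* is obtained by erasing arbitrary letters, and we write $u\preceq v$ if $u$ is a subword of $v$. We use Higman's lemma in the following standard form.

**Proposition 1** (Higman [7]). *Let $\Gamma$ be finite, and order $(\Gamma^*)^k$ componentwise by $\preceq$. Every $S\subseteq(\Gamma^*)^k$ has a finite subset $M$ such that each element of $S$ is above an element of $M$.*

A finite word $u$ is *bad* for $L\subseteq A^\omega$ if $uA^\omega\cap L=\emptyset$. The language $L$ is a *safety language* if every infinite word outside $L$ has a bad prefix. We do not assume that $L$ is $\omega$-regular.

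Büchi automata are nondeterministic, and $p\xrightarrow{u}q$ means that there is a run on $u$ from $p$ to $q$. A *deterministic safety automaton* is a complete deterministic automaton, given by its transition table, that accepts the words whose run avoids a designated rejecting sink.

### 2.2 Linear Temporal Logic

LTL extends propositional logic with *next* ($\mathsf X$) and non-strict *until* ($\mathsf U$). LTL+P adds *yesterday* ($\mathsf Y$, false at position $0$) and non-strict *since* ($\mathsf S$). The semantics is the usual one, and we abbreviate

$$\phi_1\,\mathsf R\,\phi_2=\neg(\neg\phi_1\,\mathsf U\,\neg\phi_2),\qquad \mathsf G\phi=\bot\,\mathsf R\,\phi,\qquad \mathsf O\phi=\top\,\mathsf S\,\phi,\qquad \mathsf H\phi=\neg\mathsf O\neg\phi .$$

A formula defines the set of infinite words that satisfy it at position $0$. It is *pure past* if it has no future operator. It is in *Safety-LTL* if its negation normal form has no temporal operators other than $\mathsf X$, $\mathsf R$ and $\mathsf G$.

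**Proposition 2** (see [6]). *An LTL+P formula can be translated in exponential time into an equivalent Büchi automaton.*

### 2.3 Extended Bounded Response LTL

**Definition 1** ([3]). The formulas $\chi$ of $\mathsf{LTL_{EBR}}$ are given by

$$\begin{aligned}
\psi&::=p\mid\neg\psi\mid\psi\lor\psi\mid\mathsf X\psi &&\text{(bounded layer)}\\
\phi&::=\psi\mid\phi\land\phi\mid\mathsf X\phi\mid\mathsf G\phi\mid\psi\,\mathsf R\,\phi &&\text{(future layer)}\\
\chi&::=\phi\mid\chi\lor\chi\mid\chi\land\chi &&\text{(Boolean layer).}
\end{aligned}$$

In $\mathsf{LTL_{EBR}{+}P}$, any pure past formula may stand in place of $p$.

The *bounded until* of [3, 4] abbreviates a formula of the bounded layer. We assume throughout that it has been expanded, also when measuring the size of an input.

## 3 Expressive power of $\mathsf{LTL_{EBR}}$

### 3.1 The general idea

A formula of the future layer forbids certain windows, either forever or until some sequence of other windows has been seen. Repeating old windows cannot violate such a requirement. We shall show that this is the only limitation of the logic on safety languages.

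**Definition 2.** Let $d\ge0$ and $x,z\in A^*$ with $|x|\ge d$. The word $z$ is a *$d$-loop at $x$* if

1. $x$ and $xz$ have the same suffix of length $d$, and
2. every factor of $xz$ of length $d+1$ is a factor of $x$.

A language $L\subseteq A^\omega$ is *$d$-stable* if $xy\in L$ implies $xzy\in L$ whenever $z$ is a $d$-loop at $x$ and $y\in A^\omega$. It is *stable* if it is $d$-stable for some $d$.

**Lemma 1.** *Let $z$ be a $d$-loop at $x$.*

*(a) For every $d'\le d$, the word $z$ is a $d'$-loop at $x$.*

*(b) If $x=x'u$ with $|u|\le d$, then $xz=x'z'u$ for some $(d-|u|)$-loop $z'$ at $x'$.*

*Proof.* We may assume that $z$ is nonempty. Then $|xz|\ge d+1$, so each factor of $xz$ of length at most $d+1$ extends to one of length $d+1$. This gives (a).

For (b), the word $xz$ ends with $u$, which defines $z'$. The words $x'$ and $x'z'$ have the same suffix of length $d-|u|$. A factor of $x'z'$ of length $d-|u|+1$ extends in $xz$ by $|u|$ letters to the right. The extension occurs in $x$, so the factor occurs in $x'$. ∎

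For fixed $d$, the *window graph* has vertex set $A^d$ and edge set $\Gamma=A^{d+1}$. Each edge leads from its prefix of length $d$ to its suffix of length $d$. For a finite or infinite word $w$ of length at least $d$, let $\mathrm{win}(w)$ be the path that starts at $w[0,d)$ and follows the successive factors of $w$ of length $d+1$. Every path arises from exactly one word. Paths and cycles may repeat vertices and edges.

In these terms, $z$ is a $d$-loop at $x$ exactly when $\mathrm{win}(xz)=\mathrm{win}(x)\zeta$ for a cycle $\zeta$ all of whose edges occur in $\mathrm{win}(x)$. In that case, erasing $\zeta$ from $\mathrm{win}(xzy)$ gives $\mathrm{win}(xy)$.

### 3.2 The main proof

**Lemma 2.** *An $\mathsf{LTL_{EBR}}$ formula with at most $d$ nested next operators defines a $d$-stable safety language.*

*Proof.* Both properties are preserved by finite unions and intersections, so it suffices to treat a formula $\phi$ of the future layer. A *chain* is a formula

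$$\psi_1\,\mathsf U\,(\psi_2\,\mathsf U\cdots(\psi_k\,\mathsf U\,\psi_{k+1})\cdots),\qquad k\ge0,$$

with all $\psi_i$ in the bounded layer. The formula $\neg\phi$ is equivalent to a finite disjunction of chains with at most $d$ nested next operators. Indeed, pushing the negation inward leaves a formula built from bounded formulas by $\lor$, $\mathsf X$ and $\psi\,\mathsf U\,(\cdot)$. The last two operations distribute over $\lor$, and $\mathsf X$ distributes over $\mathsf U$.

Fix one of these chains. Each $\psi_i$ tests whether the current window belongs to some set $B_i\subseteq\Gamma$. Put $D=B_1^*\cdots B_k^*$. A word $\sigma$ satisfies the chain if and only if $\mathrm{win}(\sigma)$ has a prefix in $DB_{k+1}$. Hence $\phi$ defines a safety language.

The set $D$ is closed under subwords. So the chain holds if and only if $\mathrm{win}(\sigma)$ contains an edge of $B_{k+1}$ and the part before the *first* such edge lies in $D$.

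Suppose that $xzy$ satisfies the chain, where $z$ is a $d$-loop at $x$ with cycle $\zeta$. The first edge of $B_{k+1}$ is not inside $\zeta$, because all edges of $\zeta$ occur earlier. Erasing $\zeta$ therefore keeps this edge and replaces the part before it by a subword. Thus $xy$ satisfies the chain. We have shown that $xzy\not\models\phi$ implies $xy\not\models\phi$. ∎

**Lemma 3.** *Every $d$-stable safety language $L$ is definable in $\mathsf{LTL_{EBR}}$.*

*Proof.* Stability gives the following fact about finite words:

$$\text{if $z$ is a $d$-loop at $x$ and $xzv$ is bad, then $xv$ is bad.}\tag{1}$$

A *signature* is a nonempty sequence $\gamma=\gamma_1\cdots\gamma_m$ of distinct edges. There are finitely many signatures. Put $\Gamma_i=\{\gamma_1,\dots,\gamma_i\}$, and let $E_\gamma$ be the set of finite words $u$ such that

$$\mathrm{win}(u)=\gamma_1u_1\gamma_2u_2\cdots u_{m-1}\gamma_m\qquad\text{with }u_i\in\Gamma_i^* .$$

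The displayed edges $\gamma_i$ are first occurrences, so $u$ determines the $u_i$. An infinite word has at most one prefix in $E_\gamma$.

*Step 1: every $\sigma\notin L$ has a bad prefix in some $E_\gamma$.* Take a bad prefix $w$ of length at least $d+1$. Write $w=xv$, where $x$ is the shortest prefix such that $\mathrm{win}(x)$ contains all edges of $\mathrm{win}(w)$. Then $x$ belongs to some $E_\gamma$.

The path $\mathrm{win}(x)$ visits the last vertex of $\mathrm{win}(w)$. Following $\mathrm{win}(x)$ from that visit to its end gives a word $v'$ such that $vv'$ is a $d$-loop at $x$. Since $xvv'$ is bad, so is $x$, by (1).

*Step 2: the bad words of $E_\gamma$ have a finite description.* For $v,u\in E_\gamma$, write $v\sqsubseteq u$ if $v_i\preceq u_i$ for all $i<m$. In this case $\mathrm{win}(v)$ is obtained from $\mathrm{win}(u)$ by erasing edges that are not first occurrences.

Each maximal erased stretch lies between two edges that are consecutive in the path $\mathrm{win}(v)$, so it is a cycle. The first occurrences of its edges precede it and are not erased. Erasing the stretches one at a time and applying (1), we see that if $u$ is bad then $v$ is bad.

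By Proposition 1, there is therefore a finite set $M_\gamma\subseteq E_\gamma$ such that, for all $u\in E_\gamma$,

$$u\text{ is not bad}\iff v\sqsubseteq u\text{ for some }v\in M_\gamma.\tag{2}$$

*Step 3: the formula.* For $B\subseteq\Gamma$, let $[B]$ be a bounded formula saying that the current window is in $B$. We write $[b]$ for $[\{b\}]$. For $b,c\in\Gamma$ and $s\in\Gamma^*$, define formulas of the future layer by

$$\mathit{pre}(\varepsilon,b)=\top,\qquad \mathit{pre}(cs,b)=[c]\;\mathsf R\;\bigl(\neg[b]\land\mathsf X\,\mathit{pre}(s,b)\bigr).$$

Suppose that $b$ occurs in $\mathrm{win}(\sigma)$, first at position $j$. We claim that $\sigma\models\mathit{pre}(s,b)$ if and only if $s\preceq\mathrm{win}(\sigma)[0,j)$. This is clear for the empty word. Consider $cs$. If no $c$ occurs before $j$, the release fails at $j$. Otherwise, let $i<j$ be the first position of $c$. The release then holds exactly when $\mathit{pre}(s,b)$ holds at positions $1,\dots,i+1$. By induction, this amounts to $s\preceq\mathrm{win}(\sigma)[i+1,j)$, which proves the claim.

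Now let

$$\chi_\gamma=\bigvee_{i=1}^{m}\bigl(\neg[\Gamma_{i-1}]\;\mathsf R\;\neg[\gamma_i]\bigr)\ \lor\ \bigvee_{v\in M_\gamma}\ \bigwedge_{i=1}^{m-1}\mathit{pre}(\gamma_iv_i,\gamma_{i+1}).$$

The first disjunction is false exactly when $\mathrm{win}(\sigma)\in\Gamma_{i-1}^*\gamma_i\Gamma^\omega$ for all $i$, that is, when $\sigma$ has a prefix $u\in E_\gamma$. In that case $\mathit{pre}(\gamma_iv_i,\gamma_{i+1})$ says that $\gamma_iv_i\preceq\gamma_1u_1\cdots\gamma_iu_i$. This is equivalent to $v_i\preceq u_i$, because the displayed $\gamma_i$ on the right is its first occurrence.

By (2), $\chi_\gamma$ holds exactly when $\sigma$ has no bad prefix in $E_\gamma$. By Step 1, the $\mathsf{LTL_{EBR}}$ formula $\bigwedge_\gamma\chi_\gamma$ defines $L$. ∎

The two lemmas give the characterization.

**Theorem 1.** *A language $L\subseteq A^\omega$ is definable in $\mathsf{LTL_{EBR}}$ if and only if it is a stable safety language.*

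**Corollary 1** (Cimatti et al. [4]). *The formula $\mathsf G(p_1\lor\mathsf Gp_2)$ has no equivalent in $\mathsf{LTL_{EBR}}$.*

*Proof.* Let $a=\{p_1\}$, $b=\{p_2\}$ and $c=\{p_1,p_2\}$. For every $d$, the word $z=ac^d$ is a $d$-loop at $x=c^dac^dbc^d$. The formula holds on $xc^\omega$ and fails on $xzc^\omega$. ∎

### 3.3 Comparison with the bounded-past canonical form

The proof of Corollary 1 in [4] relies on Lemma 1 of that paper. That lemma states that every $\mathsf{LTL_{EBR}}$ formula is equivalent to a positive Boolean combination of formulas $\mathsf X^i\alpha$, $\mathsf X^i\mathsf G\alpha$ and $\mathsf X^i(\alpha\,\mathsf R\,\beta)$, where $\mathsf Y$ is the only temporal operator in $\alpha$ and $\beta$. However, the rule that flattens nested releases [3, Def. 12] introduces the unbounded operator $\mathsf O$, and bounded past cannot replace it.

**Proposition 3.** *The $\mathsf{LTL_{EBR}}$ formula $p_1\,\mathsf R\,(p_2\,\mathsf R\,p_3)$ is not equivalent to any such combination.*

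*Proof.* Given a combination, let $d$ bound its exponents $i$ and its nesting of $\mathsf Y$. Put $a=\{p_1,p_3\}$, $b=\{p_2,p_3\}$, $c=\{p_3\}$, and

$$x=c^{d+1}\,b\,c^{d+1}\,a\,c^{d+1},\qquad z=b\,c^{d+1},\qquad y=\emptyset^\omega.$$

The formula $p_1\,\mathsf R\,(p_2\,\mathsf R\,p_3)$ holds on $xzy$ and fails on $xy$.

The formulas $\mathsf X^i\alpha$ clearly agree on these two words. The formula $\mathsf X^i(\alpha\,\mathsf R\,\beta)$ is decided by the value of $\beta$ at the first position $t\ge i$ satisfying $\alpha\lor\neg\beta$, and it is true if there is none. In $xzy$ this position is not in $z$: the last $d+1$ letters at any position of $z$ are also the last $d+1$ letters at some position $t\ge d$ of $x$. At the positions of $x$ and of $y$, the values of $\alpha$ and $\beta$ are the same in both words. So these formulas agree too, and $\mathsf G$ is a special case. ∎

None of our arguments uses this canonical form.

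## 4 Definability in $\mathsf{LTL_{EBR}}$ is coNEXPTIME-complete

### 4.1 The general idea

Theorem 1 is not yet an algorithm, because it quantifies over $d$. We show that failure of stability is witnessed by a finite pattern of polynomially many states. In a pattern, the loop $z$ is cut into pieces, and the prefix $x$ exhibits the same pieces in some other order. The freedom to choose this order also gives the lower bound: $x$ can list a tiling by rows, while $z$ repeats it by columns.

### 4.2 The upper bound

Let $\mathcal A$ and $\mathcal B$ be Büchi automata for $L$ and its complement, with state sets $Q_{\mathcal A}$ and $Q_{\mathcal B}$.

**Definition 3.** A *scheme* of length $r\ge1$ consists of words $a_1,\dots,a_r$ and $b_0,\dots,b_r$, nonempty words $e_1,\dots,e_r$, and a permutation $\pi$ of $\{1,\dots,r\}$. We put $e_0=e_r$ and, for $n\ge0$,

$$\begin{aligned}
B_j(n)&=e_{j-1}^n\,a_j\,e_j^n,\\
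x(n)&=b_0\,B_{\pi(1)}(n)\,b_1\cdots B_{\pi(r)}(n)\,b_r\,e_0^n,\\
z(n)&=a_1e_1^n\,a_2e_2^n\cdots a_re_r^n.
\end{aligned}$$

The places of $x(0)z(0)$ at which a power of $e_j$ is inserted are the *slots* of $e_j$. A *pattern* is a scheme together with a run of $\mathcal A$ on $x(0)$ and a run of $\mathcal B$ on $x(0)z(0)$, both from initial states, such that:

- **(P1)** if one of the runs is in state $q$ at a slot of $e_j$, then $q\xrightarrow{e_j}q$;
- **(P2)** some infinite word is accepted both by $\mathcal A$ and by $\mathcal B$ from the last states of the respective runs.

**Lemma 4.** *If a pattern exists, then $L$ is not stable.*

*Proof.* Fix $d$, put $n=d+1$, and let $y$ witness (P2). By (P1), we have $x(n)y\in L$ and $x(n)z(n)y\notin L$.

Both $x(n)$ and $x(n)z(n)$ end with $e_0^n$, and every $e_j^n$ has length at least $d+1$. A factor of $x(n)z(n)$ of length $d+1$ therefore lies in $x(n)$ or in some $e_{j-1}^na_je_j^n$, which is itself a factor of $x(n)$. So $z(n)$ is a $d$-loop at $x(n)$. ∎

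For the converse, let $h(u)$ be the relation $\xrightarrow{u}$ on the disjoint union of $Q_{\mathcal A}$ and $Q_{\mathcal B}$. Then $h$ is a morphism into a finite monoid. If $h(u)=h(u')$, then $uy\in L$ if and only if $u'y\in L$. Put $K=|h(A^*)|+1$.

**Lemma 5.** *If $L$ is not $3K$-stable, then a pattern exists.*

*Proof.* *Step 1: cuts.* Call $s\in A^K$ an *anchor* if there is a nonempty word $e_s$ such that $h(e_s)$ is idempotent and $h(se_s)=h(s)$. Fix one such $e_s$ for each anchor. A *cut* of a word $w$ is an integer $t\in[K,|w|]$ such that $w[t-K,t)$ is an anchor.

Any $K$ consecutive integers $t+1,\dots,t+K$ in $[K,|w|]$ include a cut. Indeed, two of the words $w[t,t+i)$ with $1\le i\le K$ have the same image, say $u$ and $uv$ with $v$ nonempty. Some power $e$ of $v$ has an idempotent image, and $h(ue)=h(u)$. The factor of length $K$ that ends at $t+|u|$ has suffix $u$, so it is an anchor.

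Take a $3K$-loop $z$ at $x$ and a word $y$ with $xy\in L$ and $xzy\notin L$. By Lemma 1, we can move the insertion point left by fewer than $K$ letters and assume that $z$ is a $2K$-loop at $x$ and that $|x|$ is a cut of $w=xz$. Then $|w|$ is a cut too.

*Step 2: a cycle with distinct edges.* We form a graph whose vertices are the anchors. For consecutive cuts $t<t'$ of $w$, the word $w[t-K,t')$ is an edge from $w[t-K,t)$ to $w[t'-K,t')$, with *label* $w[t,t')$. Equal words give the same edge. Let $w_0$ be the prefix of $w$ up to its first cut, and let $s_0$ be the anchor that ends $w_0$.

The cuts up to $|x|$ trace a path $P$ from $s_0$, and those from $|x|$ onward trace a cycle $Z$. Each edge of $Z$ is a word of length at most $2K$, so it occurs as a factor of $x$. Being a cut depends only on the preceding $K$ letters, so this occurrence again determines two consecutive cuts. Hence every edge of $Z$ occurs in $P$.

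For a path $Q$ from $s_0$, let $\langle Q\rangle$ be $w_0$ followed by the labels of $Q$. We have found a triple $(P,Z,y)$ in which $P$ starts at $s_0$, $Z$ is a cycle at the end of $P$ using only edges of $P$, and

$$\langle P\rangle y\in L,\qquad\langle PZ\rangle y\notin L.$$

Among all such triples, choose one with $Z$ shortest. Clearly $Z$ is nonempty.

Suppose that $Z$ repeats an edge. Then $Z=Z_1Z_2Z_3$ for a cycle $Z_2$ with $0<|Z_2|<|Z|$. If $\langle PZ_1Z_3\rangle y\notin L$, the triple $(P,Z_1Z_3,y)$ contradicts minimality. Otherwise $(PZ_1,Z_2,vy)$ does, where $v$ is the label of $Z_3$. Thus $Z=g_1\cdots g_r$ has distinct edges.

*Step 3: the runs.* For an edge $g$ from $s$ to $s'$ with label $v$, put $\hat g=e_s\,v\,e_{s'}$. For a path $Q=f_1\cdots f_k$ from $s_0$, put $\widehat Q=w_0e_{s_0}\hat f_1\cdots\hat f_k$.

If $Q$ ends at $s$, then $s$ is a suffix of $\langle Q\rangle$, so $h(\langle Q\rangle e_s)=h(\langle Q\rangle)$. By induction on $Q$, it follows that $h(\widehat Q)=h(\widehat Qe_s)=h(\langle Q\rangle)$. Let $e_j$ be the word fixed for the target anchor of $g_j$. Then

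$$\widehat P\,e_r\,y\in L,\qquad \widehat{PZ}\,e_r\,y\notin L .$$

Take accepting runs of $\mathcal A$ and $\mathcal B$, respectively, on these two words. Each visit of the path to a vertex $s$ contributes a factor $e_se_s$, and these factors are disjoint.

If $h(e)$ is idempotent and $p\xrightarrow{ee}p'$, then $p\xrightarrow{e}q\xrightarrow{e}q\xrightarrow{e}p'$ for some state $q$. To see this, take a run from $p$ to $p'$ on a high power of $e$, and choose a state that repeats between copies of $e$. We may therefore modify the runs so that the state in the middle of each factor $e_se_s$ has a loop on $e_s$.

Put $a_j=\hat g_j$, and choose one occurrence of each $g_j$ in $P$. These occurrences are distinct. Their order defines $\pi$, and the remaining parts of $\widehat P$ define $b_0,\dots,b_r$. Then $x(0)=\widehat P$ and $x(0)z(0)=\widehat{PZ}$. Each slot of $e_j$ is the middle of one of the factors $e_je_j$ just considered, which gives (P1). The word $e_ry$ witnesses (P2). ∎

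**Lemma 6.** *If a pattern exists, then there is one of length at most $|Q_{\mathcal A}|\,|Q_{\mathcal B}|^2$.*

*Proof.* Associate with each $j\in\{1,\dots,r\}$ three states: those of the two runs just after $a_j$ in $x(0)$, and that of $\mathcal B$ just after $a_j$ in $z(0)$. Suppose that $i<j$ have the same triple.

Remove $a_{i+1}\cdots a_j$ from $z(0)$, together with the corresponding cycle of the run of $\mathcal B$. Leave $x(0)$ and the runs on it unchanged, but discard the slots of the blocks $B_{i+1},\dots,B_j$ and absorb $a_{i+1},\dots,a_j$ into the words $b_k$. In the two slots that follow $a_i$, replace $e_i$ by $e_j$.

We obtain a scheme with words $a_1,\dots,a_i,a_{j+1},\dots,a_r$ and $e_1,\dots,e_{i-1},e_j,\dots,e_r$. Condition (P1) holds because the triples are equal. The last states of the runs have not changed, so (P2) holds too. Hence the triples of a shortest pattern are distinct. ∎

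**Proposition 4.** *Given Büchi automata for $L$ and its complement, non-definability of $L$ in $\mathsf{LTL_{EBR}}$ can be verified in nondeterministic polynomial time.*

*Proof.* By Theorem 1 and Lemmas 4–6, $L$ is not definable if and only if it is not a safety language or there is a pattern of length at most $|Q_{\mathcal A}|\,|Q_{\mathcal B}|^2$.

To test safety, delete the states of $\mathcal A$ from which no word is accepted, and make all other states accepting. The result accepts the words with no bad prefix. So $L$ is a safety language exactly when this automaton and $\mathcal B$ accept no common word.

To find a pattern, guess $r$, $\pi$, the initial states, and the states of the runs at all slots. The words can then be chosen independently of each other. Each $b_j$ must connect two prescribed pairs of states, and each $a_j$ three. Each $e_j$ must be a nonempty common loop at no more than seven states. These are reachability questions in products of at most seven automata. Finally, (P2) is a nonemptiness question for the intersection of two Büchi automata. All these tests take polynomial time. ∎

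### 4.3 The lower bound

An instance of *square tiling* consists of a finite set $T$, relations $\mathit{Hor},\mathit{Ver}\subseteq T^2$, a tile $t_0\in T$, and a number $N\ge2$. Let $C=\{0,\dots,N-1\}^2$ be the set of *cells*, with first cell $o=(0,0)$ and last cell $\ell=(N-1,N-1)$. A solution is a map $\tau\colon C\to T$ with $\tau(o)=t_0$ that respects $\mathit{Hor}$ on consecutive cells of each row and $\mathit{Ver}$ on consecutive cells of each column. Solvability is NP-complete for $N$ in unary and NEXPTIME-complete for $N$ in binary [8, 15].

Let $\rho(c)$ and $\kappa(c)$ be the successors of the cell $c$ when the cells are listed by rows and by columns, respectively, with $\rho(\ell)=\kappa(\ell)=o$. The *marks* are the tiles $t$, their barred copies $\bar t$, and an end marker $\#$. We represent cells and marks by distinct letters of $A$, writing coordinates in binary and using $O(\log N+\log|T|)$ propositions.

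We define two sets of quadruples.

- $\Delta_1$ contains all $(c,t,\kappa(c),\bar t)$. It also contains $(\kappa(c),\bar t,\rho(c),t')$ whenever $c$ is in the last column or $(t,t')\in\mathit{Hor}$.
- $\Delta_2$ contains all $(\ell,t,o,\#)$. For $c\ne\ell$, it also contains $(c,t,\kappa(c),t')$ whenever $c$ is in the last row or $(t,t')\in\mathit{Ver}$.

Consider a word in $c_0^+m_0\,c_1^+m_1\cdots c_k^+m_k$, with cells $c_i$ and marks $m_i$. Call $m_j$ a *switch* if it is barred and $c_j=o$. Let $W$ be the set of those words in which $c_0=o$, $m_0=t_0$, $m_k=\#$ and, for all $i<k$,

$$(c_i,m_i,c_{i+1},m_{i+1})\in\begin{cases}\Delta_2&\text{if some $m_j$ with $j<i$ is a switch,}\\ \Delta_1&\text{otherwise.}\end{cases}$$

Following the rules from $c_0=o$, we see that $W$ consists exactly of the words in

$$\underbrace{\prod_{c\text{ by rows}}\Bigl(c^+\,\tau_1(c)\,\kappa(c)^+\,\overline{\tau_1(c)}\Bigr)}_{\text{first part}}\ \cdot\ \underbrace{\prod_{c\text{ by columns}}\bigl(c^+\,\tau_2(c)\bigr)\ o^+\,\#}_{\text{second part}}$$

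where $\tau_1\colon C\to T$ respects $\mathit{Hor}$ and has $\tau_1(o)=t_0$, and $\tau_2\colon C\to T$ respects $\mathit{Ver}$. The two maps need not agree. Let $L$ be the safety language $A^\omega\setminus WA^\omega$.

**Lemma 7.** *If the instance has a solution, then $L$ is not stable. Otherwise, $L$ is $2$-stable.*

*Proof.* Let $\tau$ be a solution. Given $d$, put $n=d+1$ and

$$x=\prod_{c\text{ by rows}}\Bigl(c^n\,\tau(c)\,\kappa(c)^n\,\overline{\tau(c)}\Bigr)\ o^n,\qquad z=\prod_{c\text{ by columns}}\bigl(\tau(c)\,\kappa(c)^n\bigr).$$

Both $x$ and $xz$ end with $o^n$. Every factor of $o^nz$ of length $d+1$ lies in some $c^n\tau(c)\kappa(c)^n$, and hence occurs in $x$. So $z$ is a $d$-loop at $x$. But $x\#^\omega\in L$, while $xz\#\in W$.

Now suppose that there is no solution. Let $z$ be a nonempty $2$-loop at $x$, and let $xzy$ have a prefix $w\in W$. We must show that $xy$ has a prefix in $W$. This is clear if $w$ is a prefix of $x$. Otherwise $x$ contains no $\#$, so neither does $z$, and $w=xzv$ for some $v$. We show that $xv\in W$.

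One of the last two letters of $x$ is a cell. By Lemma 1, we may therefore assume that $z$ is a $1$-loop at $x$ and that $x$ ends with a cell $c$. This changes neither $xzv$ nor $xv$.

Each mark of the first part forms, with the letter before it, a factor that has not occurred earlier in $w$. Hence $z$ contains no mark of the first part. If $z$ contains no mark at all, then $z\in c^+$ and $xv\in W$.

Otherwise the factor $cz$ lies in the second part, contains a tile, and begins and ends with $c$. The only cell that occurs on both sides of a tile in the second part is $o$, which opens and closes that part. So $cz$ contains the factor $c'\,\tau_2(c')$ for every cell $c'$, and $x$ consists of the first part followed by copies of $o$. All these factors of length two occur in $x$, which forces $\tau_2=\tau_1$. This map is a solution, a contradiction. ∎

**Lemma 8.** *One can construct a deterministic safety automaton for $L$ in time polynomial in $N$ and $|T|$. One can construct both a Safety-LTL formula for $L$ and a formula $\mathsf G\alpha$ for $L$, with $\alpha$ pure past, in time polynomial in $\log N$ and $|T|$.*

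*Proof.* *The automaton.* It stores the last mark, the cell before that mark, the current cell if there is one, and which of $\Delta_1,\Delta_2$ applies. It enters the rejecting sink on completing a word of $W$, and an accepting sink when the format or a rule is violated. The number of states and the size of $A$ are polynomial in $N$ and $|T|$.

*The future formula.* We write $\mathit{cell}$, $o$ and $m$ for propositional formulas that recognize a cell, the cell $o$ and the mark $m$. We use three kinds of bounded formulas:

- $\mathit{stay}$: the current and the next letter are the same cell;
- $\mathit{sw}$: the current letter is $o$ and the next one is a barred tile;
- $\delta^p_{m,m'}$, for $p\in\{1,2\}$ and marks $m,m'$: the current and the next two letters are $c,m,c'$ for some $(c,m,c',m')\in\Delta_p$.

They have polynomial size. Apart from comparisons with constants, they only test $c'=c$, $c'=\kappa(c)$ or $\rho^{-1}(c')=\kappa^{-1}(c)$. Each bit of a successor or predecessor of a cell is given by a Boolean formula of polynomial size in the bits of that cell. Put

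$$\begin{aligned}
\theta_p&=\neg\mathit{cell}\lor\mathit{stay}\lor\bigvee_{m,m'}\bigl(\delta^p_{m,m'}\land\mathsf{XX}(\mathit{cell}\,\mathsf U\,m')\bigr),\\
\Phi&=o\land(\mathit{cell}\,\mathsf U\,t_0)\land\Bigl((\theta_1\land\neg\mathit{sw})\ \mathsf U\ \bigl(\theta_1\land\mathit{sw}\land\mathsf X(\theta_2\,\mathsf U\,(o\land\mathsf X\#))\bigr)\Bigr).
\end{aligned}$$

At a cell, $\theta_p$ requires either a repetition of that cell, or a mark and a cell that, together with the next mark, obey $\Delta_p$. The formula $\Phi$ fixes $c_0$ and $m_0$, imposes $\Delta_1$ up to the cell before the first switch, and then imposes $\Delta_2$ until the end marker. Thus $\Phi$ defines $WA^\omega$. Every until occurs positively in $\Phi$, so $\neg\Phi$ is a Safety-LTL formula for $L$.

*The past formula.* A left arrow denotes one of the bounded tests above, rewritten with $\mathsf Y$ and evaluated at the last letter that it inspects. Put $\mathit{ph}_2=\mathsf{YYO}\,\overleftarrow{\mathit{sw}}$ and $\mathit{ph}_1=\neg\mathit{ph}_2$. At the position just after $m_i$, the formula $\mathit{ph}_2$ says that some $m_j$ with $j<i$ is a switch. Let

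$$\begin{aligned}
\eta={}&(o\land\neg\mathsf Y\top)\lor\overleftarrow{\mathit{stay}}\lor(\mathit{cell}\land\mathsf Y\neg\mathit{cell})\lor(t_0\land\mathsf{YH}\,\mathit{cell})\\
&\lor\bigvee_{p,m,m'}\Bigl(m'\land\mathsf Y\bigl(\mathit{cell}\ \mathsf S\ (\mathit{ph}_p\land\overleftarrow{\delta}{}^{\,p}_{m,m'})\bigr)\Bigr).
\end{aligned}$$

The five cases describe the initial letter, a repeated cell, a cell after a mark, the first mark, and a later mark that obeys the applicable rule. Hence $\#\land\mathsf H\eta$ holds at a position exactly when the prefix ending there is in $W$. So $\mathsf G\neg(\#\land\mathsf H\eta)$ defines $L$. ∎

**Theorem 2.** *With the set of propositions as part of the input, deciding whether a language is definable in $\mathsf{LTL_{EBR}}$ is*

1. *coNP-complete if the language is given by a deterministic safety automaton;*
2. *coNEXPTIME-complete if it is given by a formula of any one of the following classes: LTL+P, LTL, Safety-LTL, $\mathsf{LTL_{EBR}{+}P}$, or the formulas $\mathsf G\alpha$ with $\alpha$ pure past.*

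*When the answer is positive, a defining $\mathsf{LTL_{EBR}}$ formula can be computed.*

*Proof.* A deterministic safety automaton yields Büchi automata of the same size for its language and for the complement. For a formula, Proposition 2 yields both automata in exponential time. The upper bounds now follow from Proposition 4.

By Theorem 1 and Lemma 7, the language built from a tiling instance is definable exactly when the instance has no solution. By Lemma 8, this is a polynomial reduction to the problem for automata when $N$ is unary. When $N$ is binary, it is a polynomial reduction to the problems for Safety-LTL and for $\mathsf G\alpha$. Each class in item 2 contains one of these two.

Finally, equivalence of $\omega$-regular languages is decidable, so a defining formula can be found by enumeration when one exists. ∎

## 5 Conclusions

Within Extended Bounded Response LTL, a safety property of LTL needs past operators exactly when, for every window length, some loop of previously seen windows turns a model into a violation. We have shown that this condition is decidable and determined its complexity, both for formulas and for deterministic safety automata.

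Our construction of a defining formula uses Higman's lemma, and we have not bounded its size. The worst-case cost of eliminating the past layer, when elimination is possible, remains to be determined.

## References

[1] J. A. Brzozowski and I. Simon (1973): *Characterizations of locally testable events*. Discrete Mathematics 4, pp. 243–271.

[2] E. Chang, Z. Manna and A. Pnueli (1992): *Characterization of temporal property classes*. ICALP, LNCS 623, pp. 474–486.

[3] A. Cimatti, L. Geatti, N. Gigante, A. Montanari and S. Tonetta (2020): *Reactive synthesis from Extended Bounded Response LTL specifications*. FMCAD, pp. 83–92. arXiv:2008.05335.

[4] A. Cimatti, L. Geatti, N. Gigante, A. Montanari and S. Tonetta (2021): *Expressiveness of Extended Bounded Response LTL*. GandALF. arXiv:2109.08319.

[5] K. Etessami and Th. Wilke (2000): *An until hierarchy and other applications of an Ehrenfeucht–Fraïssé game for temporal logic*. Information and Computation 160.

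[6] P. Gastin and D. Oddoux (2003): *LTL with past and two-way very-weak alternating automata*. MFCS, LNCS 2747.

[7] G. Higman (1952): *Ordering by divisibility in abstract algebras*. Proceedings of the London Mathematical Society (3) 2, pp. 326–336.

[8] C. H. Papadimitriou (1994): *Computational Complexity*. Addison-Wesley.

[9] D. Peled and Th. Wilke (1997): *Stutter-invariant temporal properties are expressible without the next-time operator*. Information Processing Letters 63.

[10] J.-É. Pin and P. Weil (1997): *Polynomial closure and unambiguous product*. Theory of Computing Systems 30.

[11] T. Place and M. Zeitoun (2015): *A transfer theorem for the separation problem*. arXiv:1501.00569.

[12] S. Preugschat and Th. Wilke (2013): *Effective characterizations of simple fragments of temporal logic using Carton–Michel automata*. Logical Methods in Computer Science 9. arXiv:1303.5956.

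[13] H. Straubing (1985): *Finite semigroup varieties of the form V∗D*. Journal of Pure and Applied Algebra 36.

[14] D. Thérien and Th. Wilke (2004): *Nesting until and since in linear temporal logic*. Theory of Computing Systems 37.

[15] P. van Emde Boas (1997): *The convenience of tilings*. In: Complexity, Logic, and Recursion Theory. Marcel Dekker.
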